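# The Stochastic Proximal Linear Method with Nested Restarts: an $\varepsilon^{-2-\delta}$ Rate for Piecewise Smooth Problems in Fixed Dimension

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the Stochastic Proximal Linear Method (SPLM) for finite sums of maxima of smooth non-convex functions and, more generally, stochastic (sub)gradient iterations on piecewise smooth functions. The standard guarantee for SPLM is an $\varepsilon$-critical point after $O(\varepsilon^{-4})$ iterations. We prove that in every fixed dimension the choice of step-sizes alone reduces this to $\varepsilon^{-2-\delta}$, for any $\delta>0$. The step-sizes follow an explicit nested schedule that does not depend on the objective. We assume that the pieces have sufficiently many bounded derivatives, that the noise is bounded, and that either the iterates or the level sets are bounded. No convexity, definability or Łojasiewicz inequality is required. The bound holds uniformly over this class once $\varepsilon$ is below a non-explicit threshold, which depends in particular on the dimension and the number of pieces. The exponent $2$ is the best possible with sampled gradients. Moreover, with non-increasing step-sizes in $(0,1]$, stochastic gradient descent needs order $\varepsilon^{-3}$ iterations on the same class, already in dimension three.

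**2020 Mathematics Subject Classification:** Primary 90C26; Secondary 14P10, 49J52, 62L20, 90C15.
**Keywords:** Non-convex non-smooth minimization, proximal linear method, stochastic gradient descent, restarts, Lipschitz stratifications.

## 1 Introduction

Hazan, Sabach and Voldman [21] proposed SPLM for training networks whose loss is a maximum of smooth functions. An iteration looks at one example and stores nothing about the others. Their goal was to show that such a method finds an $\varepsilon$-critical point in order $\varepsilon^{-2}$ iterations. With a constant step-size this fails (Remark 4.1), and the established guarantee is $O(\varepsilon^{-4})$ [13]. The matching lower bounds for sampled gradients use dimensions that grow as $\varepsilon\to0$. A given network, however, has a fixed number of parameters, and its loss is built from infinitely differentiable pieces. It is therefore natural to ask whether the unmodified method can reach the exponent $2$ on such problems.

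We show that it comes arbitrarily close, provided that the step-size is lowered and raised again in a nested pattern. Let $p$ be the dimension, let $n\ge4$, and suppose that the pieces have $13pn^2$ bounded derivatives. With high probability, a bounded run with our schedule returns an $\varepsilon$-critical point after at most
$$\varepsilon^{-2-10/(n-3)}$$
iterations, for all sufficiently long schedules (Theorem 3.1). The same theorem covers Stochastic Gradient Descent (SGD) on smooth functions and on networks with ReLU and max-pooling.

The threshold beyond which the theorem applies comes from compactness arguments, and we do not estimate it. The result thus identifies an exponent and does not give a practical iteration count. In Section 4 we show that, over the class covered by the theorem, the exponent $2$ cannot be improved, and non-increasing step-sizes cannot go below the exponent $3$.

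The proof rests on a regularity property of the iterates. If the pieces are polynomials, then any $\kappa$ steps of size $\gamma$ contain about $\kappa^{1-\alpha}$ consecutive steps along which the iterates follow a polynomial curve up to an error of about $\gamma\kappa^{1/2+\alpha}$. Here $\alpha>0$ is arbitrary, so the error is essentially the size of the noise. Our schedule places a run with smaller steps inside every such stretch. Comparing the resulting curves shows that a small average velocity is passed on from the largest step-size to the smallest one, where it certifies criticality. A separate counting argument reduces smooth pieces to polynomial ones.

### 1.1 Related work

The deterministic proximal linear method is analyzed in [9, 17]. For its stochastic version, Duchi and Ruan [18] proved that cluster points are critical, and Davis and Drusvyatskiy [13] obtained the rate $O(\varepsilon^{-4})$. When the dimension is unrestricted, the exponent $4$ is optimal for SGD [16], for general stochastic gradient methods [5], and for deterministic weakly convex optimization [24]. Smoothness of arbitrarily high order still leaves a stochastic lower bound of $\varepsilon^{-3}$ [4]. For Lipschitz functions, Goldstein stationarity with radius $\varrho$ can be reached with $O(\varrho^{-1}\varepsilon^{-3})$ samples [12]. This is $O(\varepsilon^{-5})$ at the radius $\varrho=\varepsilon^2$ obtained here. Unlike ours, these upper bounds have explicit dimension-free constants.

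Faster rates are known under convexity [2] or a Łojasiewicz inequality [19]. For definable non-smooth functions, Davis, Drusvyatskiy, Kakade and Lee [14] proved that cluster points of the stochastic subgradient method are critical, using the projection formula of [8]. The closest quantitative works are those of Lai and Song [23], who bound the diameter of subgradient sequences by means of Lipschitz stratifications, and of Chzhen and Schechtman [11], who obtain rates for subgradient descent on semialgebraic functions. We apply stratifications to rescaled polynomial models, so the objective itself need not be stratifiable.

Warm restarts are common in practice [26]. Recursive schedules are known to accelerate gradient methods on convex problems [1, 3, 22].

We borrow several techniques. Lipschitz stratifications are due to Mostowski [27]. We use Parusiński's tangent vector fields [28, 29] and the uniform existence theorem of Halupczok and Yin [20]. The dyadic summation in Lemma 3.2 is Young's [32]. Arguing by blow-up and improvement of flatness follows De Giorgi's approach to regularity theory. Passing from polynomials to smooth functions on small balls is Yomdin's idea [31].

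### 1.2 The setting and optimization model

The model of [21] is
$$\min_{w\in\mathbb R^p}\Big\{g(w):=\frac1m\sum_{i=1}^m g_i(w)\Big\},\qquad g_i(w)=\max_{y\in Y}g_{i,y}(w),\tag{1.1}$$
where $Y$ is finite. SPLM with step-size $\gamma_t$ draws $i$ uniformly at random and computes
$$w^{t+1}=\operatorname*{argmin}_w\Big\{\max_{y\in Y}\big\{g_{i,y}(w^t)+\langle\nabla g_{i,y}(w^t),w-w^t\rangle\big\}+\frac1{2\gamma_t}\|w-w^t\|^2\Big\}.\tag{1.2}$$

We work in a more general setting. Let $B_R$ be the closed ball of radius $R$ around the origin, and let $G,R\ge1$.

**Assumption A.**

(A1) The function $g:\mathbb R^p\to\mathbb R$ is continuous, and $g(w)\in\{f_\sigma(w):\sigma\in S\}$ for all $w$, where $S$ is finite. The *pieces* $f_\sigma$ are of class $C^r$, $r\ge2$, and their derivatives of orders $0,\dots,r$ have norm at most $G$ on $B_{2R}$. We write
$$\Gamma_\tau(w):=\operatorname{conv}\{\nabla f_\sigma(w):|f_\sigma(w)-g(w)|\le\tau\}.$$

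(A2) The iterates $w^{t+1}=w^t-\gamma_tu^t$ start in $B_R$ and are adapted to a filtration $(\mathbb F_t)$. Whenever $w^t\in B_R$,
$$\|u^t\|\le G\qquad\text{and}\qquad d^t:=\mathbb E[u^t\mid\mathbb F_t]\in\Gamma_{2G^2\gamma_t}(w^t).$$

As a continuous selection of $G$-Lipschitz functions, $g$ is $G$-Lipschitz on $B_{2R}$ [30].

## 2 Background

**Definition 2.1.** A point $w$ is *$\varepsilon$-critical* if $\operatorname{dist}(0,\Gamma_{\varepsilon^2}(w))\le\varepsilon$. It is *$(\varrho,\varepsilon)$-Goldstein stationary* if some convex combination of Clarke subgradients of $g$, taken at points within distance $\varrho$ of $w$, has norm at most $\varepsilon$.

When $|S|=1$, Assumption A describes SGD with bounded unbiased gradient estimates, and $\varepsilon$-criticality means $\|\nabla g(w)\|\le\varepsilon$. For SPLM we have the following, where $\partial g$ is the limiting subdifferential.

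**Lemma 2.1.** *Suppose that the functions $g_{i,y}$ in (1.1) satisfy the bounds in (A1). Then SPLM satisfies Assumption A with $S=Y^m$ and $f_\sigma=\frac1m\sum_ig_{i,\sigma(i)}$. If $w\in B_R$ is $\varepsilon$-critical and $\varepsilon<1/3$, there is a point $\hat w$ with $\|\hat w-w\|\le3\varepsilon$ and $\operatorname{dist}(0,\partial g(\hat w))\le6G\varepsilon$.*

*Proof.* By the optimality condition of (1.2), $u^t$ is a convex combination of the gradients $\nabla g_{i,y}(w^t)$ whose linearizations are maximal at $w^{t+1}$. Hence $\|u^t\|\le G$. Each linearization changes by at most $G^2\gamma_t$ during the step, so these indices satisfy $g_{i,y}(w^t)\ge g_i(w^t)-2G^2\gamma_t$. Averaging over $i$ gives (A2).

Since $g=\max_\sigma f_\sigma$, an $\varepsilon$-critical point satisfies
$$g(w')\ge g(w)-\varepsilon^2-\varepsilon\|w'-w\|-\tfrac G2\|w'-w\|^2\qquad\text{for }\|w'-w\|\le1.$$
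Let $\hat w$ minimize $g+G\|\cdot-w\|^2$ on this ball. Then $\frac12\|\hat w-w\|^2\le\varepsilon^2+\varepsilon\|\hat w-w\|$, so $\|\hat w-w\|\le3\varepsilon<1$. Therefore $2G(w-\hat w)\in\partial g(\hat w)$. □

**Remark 2.1 (ReLU networks).** With ReLU and max-pooling, each $g_i$ is a continuous selection of smooth functions $g_{i,y}$. Back-propagation that breaks ties by choosing a branch returns $u^t=\nabla g_{i,y}(w^t)$ for an active $y$ [10]. Assumption A then holds with the pieces of Lemma 2.1.

At almost every point, all active gradients of $g_i$ equal $\nabla g_i$. If $\gamma_tG<1$, the maps $w\mapsto w-\gamma_t\nabla g_{i,y}(w)$ are bi-Lipschitz on $B_R$, so preimages of null sets are null. Consequently, if $w^0$ has a density, then almost surely $d^t=\nabla g(w^t)$ until the iterates leave $B_R$ (cf. [6, 10]).

We fix a free ultrafilter on $\mathbb N$. **All limits in the index $k$ are taken along it.** A property holds *for most $k$* if it holds on a member of the ultrafilter. Every bounded sequence then converges, which saves us from repeatedly extracting subsequences. For sets we write $\lim X_k:=\{\zeta:\lim\operatorname{dist}(\zeta,X_k)=0\}$.

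We use three facts from semialgebraic geometry. The first is a special case of [20, Theorem 1.3.5], obtained by taking $c=2$ in [20, Definition 1.3.3(3)].

**Fact 2.1.** *Let $X$ range over a semialgebraic family of closed sets of dimension $d$. There are a constant $C$ and semialgebraic families of closed sets*
$$\emptyset=X^{-1}\subset X^0\subset\dots\subset X^d=X$$
*with the following properties. Each $X^j\setminus X^{j-1}$ is empty or a $C^1$ submanifold of dimension $j$. For $\zeta$ in this manifold, put $j(\zeta)=j$ and let $\Pi_\zeta$ be the orthogonal projection onto its tangent space at $\zeta$.*

*Given $\zeta_0\in X$, define recursively $\delta_i=\operatorname{dist}(\zeta_0,X^{j(\zeta_i)-1})$ and, while $\delta_i<\infty$, let $\zeta_{i+1}$ be a point of $X^{j(\zeta_i)-1}$ nearest to $\zeta_0$. Then, with $1/\infty=0$,*
$$\|(\mathrm{Id}-\Pi_{\zeta_0})\Pi_{\zeta_1}\cdots\Pi_{\zeta_i}\|\le C\delta_0/\delta_i\qquad(i\ge1),\tag{2.1}$$
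$$\|(\Pi_{\zeta_0}-\Pi_{\zeta'})\Pi_{\zeta_1}\cdots\Pi_{\zeta_i}\|\le C\|\zeta_0-\zeta'\|/\delta_i\qquad(i\ge0),\tag{2.2}$$
*whenever $j(\zeta')=j(\zeta_0)$ and $\|\zeta'-\zeta_0\|\le\delta_0$.*

**Fact 2.2** ([15]; see also [25]). *If closed sets $X_k$ belong to one semialgebraic family and have dimension at most $j$, then $\lim X_k$ is semialgebraic of dimension at most $j$.*

This is usually stated for Hausdorff limits of compact sets. The form above follows by mapping the space onto an open ball by a semialgebraic homeomorphism and taking closures.

**Fact 2.3** ([7, Chapter 9]). *Given finitely many semialgebraic sets, the space has a finite partition into semialgebraic $C^\infty$ submanifolds, called strata, such that each given set is a union of strata and the frontier of each stratum is a union of strata of smaller dimension. A polynomial has finitely many critical values on each stratum.*

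We also use Markov's inequality: a polynomial of bounded degree whose oscillation on an interval $I$ is at most $h$ has derivative at most $Ch/|I|$ there.

## 3 Algorithm and Convergence Analysis

The algorithm has two integer parameters. The first determines the exponent, and the second determines the length of the run.

> **SPLM with nested restarts**
>
> 0. Input: integers $n\ge4$ and $N\ge2$, and a point $w^0$. Put $K=N^n$ and
> $$\gamma^{(j)}=K^{\,j-4n-1},\qquad j=0,1,\dots,3n.$$
> 1. For each *phase* $\nu=1,2,\dots,N^{3n+1}-1$, let $N^j$ be the largest power of $N$ that divides $\nu$. Perform $K^{2n}$ steps (1.2) with step-size $\gamma^{(j)}$.
> 2. A *block of level $j$* consists of the phases strictly between two consecutive multiples of $N^{j+1}$. Among the blocks of level $0$, select one whose first and last iterates are closest. Return its first iterate $\bar w$.

The same schedule and output rule can be used with any iteration that satisfies Assumption A. The total number of iterations $T$ satisfies
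$$K^{2n}\le T\le K^{2n+4}.\tag{3.1}$$

The *duration* of a group of steps is the sum of their step-sizes. A phase with step-size $\gamma^{(j)}$ has duration $L_j:=K^{j-2n-1}$. A block of level $j\ge1$ consists of $N$ blocks of level $j-1$ separated by $N-1$ such phases. By induction, the duration $\ell_j$ of a block of level $j$ satisfies
$$(N-1)L_j\le\ell_j\le NL_j.\tag{3.2}$$
The whole run is the block of level $3n$.

### 3.1 Mathematical Toolbox

This subsection is deterministic. Fix $p$, $S$, a degree $D\ge1$ and $\alpha\in(0,1/2)$. A *model* is a family $F=(F_\sigma)_{\sigma\in S}$ of polynomials of degree at most $D$ in $\xi=(x,s)\in\mathbb R^p\times\mathbb R$. It is *autonomous* if it does not depend on $s$. We write points of $\mathbb R^{p+2}$ as $z=(\xi,c)=(x,s,c)$, for position, time and value.

We will consider sequences of models whose coefficients may be unbounded. The next definition records the directions along which their derivatives still have a limit.

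**Definition 3.1.** Let $(F^k)$ be a sequence of models. A vector $(v,\vartheta,\mu)\in\mathbb R^p\times\mathbb R\times\mathbb R$ is *admissible* at $\bar z=(\bar\xi,\bar c)$ if there are a neighborhood $U$ of $\bar\xi$, a constant $C$, numbers $\eta_k\to0$ and $C$-Lipschitz fields $V_k:U\to\mathbb R^{p+1}$ such that $V_k(\bar\xi)\to(v,\vartheta)$ and, for most $k$,
$$|\langle\nabla F^k_\sigma(\xi),V_k(\xi)\rangle-\mu|\le C\big(\|\xi-\bar\xi\|+|F^k_\sigma(\xi)-\bar c|\big)+\eta_k\qquad(\xi\in U,\ \sigma\in S).\tag{3.3}$$
The admissible vectors form a linear space $\mathcal A(\bar z)$. The point $\bar z$ is *regular* if $\mathcal A(\bar z)$ contains a vector with $\vartheta=1$.

For autonomous models, $(0,1,0)$ is admissible everywhere. To construct other admissible vectors we use Parusiński's extension argument [28]. We include it because we need a uniform constant.

**Lemma 3.1.** *In the setting of Fact 2.1, let $v$ be an $L$-Lipschitz field on the ambient space that vanishes on $X^{j-1}$. There is a $C'L$-Lipschitz field $v^*$ such that $v^*(\zeta)=\Pi_\zeta v(\zeta)$ on $X^j$ and $v^*(\zeta)=\Pi_\zeta v^*(\zeta)$ on $X$. The constant $C'$ depends only on the family.*

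*Proof.* It suffices to show that if $v$ is $L$-Lipschitz and $\Pi_\zeta v(\zeta)=v(\zeta)$ on $X^{j-1}$, then $\zeta\mapsto\Pi_\zeta v(\zeta)$ is $CL$-Lipschitz on $X^j$. We can then extend this field by Kirszbraun's theorem and increase $j$.

Let $\zeta_0\in X^j\setminus X^{j-1}$, and let $\zeta_0,\dots,\zeta_l$ be the points of Fact 2.1, with $\delta_l=\infty$. Put $v_i=v(\zeta_i)-v(\zeta_{i+1})$ for $i<l$, and $v_l=v(\zeta_l)$. Then $\|v_i\|\le2L\delta_i$ for $i<l$, and
$$v(\zeta_0)=\sum_{i=0}^l\Pi_{\zeta_1}\cdots\Pi_{\zeta_i}v_i.$$
By (2.1) and (2.2), for $\zeta'$ as in Fact 2.1,
$$\|(\mathrm{Id}-\Pi_{\zeta_0})v(\zeta_0)\|\le CL\delta_0,\qquad\|(\Pi_{\zeta_0}-\Pi_{\zeta'})v(\zeta_0)\|\le CL\|\zeta_0-\zeta'\|.$$
Take two points of $X^j$. If both distances to $X^{j-1}$ are at most the distance between the points, the first estimate gives the Lipschitz bound. Otherwise the second estimate applies. □

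**Proposition 3.1.** *For every sequence of models there is a stratification of $\mathbb R^{p+2}$, as in Fact 2.3, such that $T_z\mathcal M\subset\mathcal A(z)$ for every stratum $\mathcal M$ and every $z\in\mathcal M$.*

*Proof.* Put $\Phi^k_\sigma(\xi,c)=\epsilon_k(F^k_\sigma(\xi)-c)$, where $\epsilon_k>0$ is so small that $|\Phi^k_\sigma|+\|\nabla\Phi^k_\sigma\|\le1/k$ on the ball of radius $k$. Let $X_k\subset\mathbb R^{p+3}$ be the union of the graphs of the $\Phi^k_\sigma$ and of the zero function. We identify the last graph with $\mathbb R^{p+2}$.

The sets $X_k$ belong to one semialgebraic family. Let $X_k^j$ be given by Fact 2.1, and put $Z^j=\lim X_k^j$. Then $Z^{p+2}=\mathbb R^{p+2}$, and by Fact 2.2 each $Z^j$ is semialgebraic of dimension at most $j$. Choose a stratification compatible with these sets.

Let $\bar z\in\mathcal M\subset Z^j\setminus Z^{j-1}$. There are points $\zeta_k\in X_k^j$ with $\zeta_k\to\bar z$ and $\operatorname{dist}(\zeta_k,X_k^{j-1})\ge\varrho>0$ for most $k$. Let $\mathcal T$ be the limit of the tangent spaces of $X_k^j$ at $\zeta_k$. We prove that $T_{\bar z}\mathcal M\subset\mathcal T\subset\mathcal A(\bar z)$.

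Let $\bar v\in\mathcal T$. Apply Lemma 3.1 to the field $\max\{0,1-\|\zeta-\zeta_k\|/\varrho\}\,\bar v$. We obtain uniformly Lipschitz fields $v_k$, tangent to all the manifolds $X_k^i\setminus X_k^{i-1}$, with $v_k(\zeta_k)\to\bar v$. Each graph has the same tangent space as $X_k\setminus X_k^{p+1}$ at a dense set of its points. By continuity, $v_k$ is tangent to every graph everywhere.

Write $v_k=(W_k,\omega_k)\in\mathbb R^{p+2}\times\mathbb R$ and $\Phi=\Phi^k_\sigma$. Tangency means that
$$\omega_k(z,0)=0,\qquad\omega_k(z,\Phi(z))=\langle\nabla\Phi(z),W_k(z,\Phi(z))\rangle.$$
The Lipschitz bound now gives $|\langle\nabla\Phi(z),W_k(z,0)\rangle|\le C|\Phi(z)|$ for $\|z\|\le k$. Dividing by $\epsilon_k$ and setting $c=\bar c$ yields (3.3), where $V_k$ consists of the first $p+1$ components of $W_k(\cdot,\bar c,0)$. Hence $\mathcal T\subset\mathcal A(\bar z)$.

Near $\bar z$, the set $X_k^j$ is a closed submanifold to which $v_k$ is tangent, so the local flow of $v_k$ preserves it. The local flow of the Lipschitz field $\lim v_k$ therefore preserves $Z^j$. Let $\phi^1,\dots,\phi^j$ be such flows for a basis of $\mathcal T$. Suppose that a smooth curve $\zeta(\cdot)$ in $\mathcal M$ has $\zeta(0)=\bar z$ and $\zeta'(0)\notin\mathcal T$. The map
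$$(a_0,\dots,a_j)\mapsto\phi^j_{a_j}\circ\dots\circ\phi^1_{a_1}(\zeta(a_0))$$
takes values in $Z^j$. Near the origin, it differs from an injective affine map by a map with arbitrarily small Lipschitz constant. It is thus bi-Lipschitz there, which contradicts $\dim Z^j\le j$. □

We now describe the iterates in continuous time. In the next definition, $\gamma$ stands for the step-size and $\tau$ for the change of the objective in one step.

**Definition 3.2.** A *$(\tau,\gamma)$-trajectory* of a model $F$ on a compact interval $I$ is a triple of measurable maps $(x,e,d):I\to\mathbb R^p\times\mathbb R\times\mathbb R^p$ such that, for almost all $s\in I$ and all $a\le b$ in $I$:

(T1) $d(s)\in\operatorname{conv}\{\nabla_xF_\sigma(x(s),s):|F_\sigma(x(s),s)-e(s)|\le\tau\}$ and $\|d(s)\|^2\le\tau/\gamma$;

(T2) $\|x(b)-x(a)+\int_a^bd\,\|^2\le\tau(b-a+\gamma)$;

(T3) $|e(b)-e(a)|\le\tau(b-a+\gamma)/\gamma$.

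Its *excess* and its *defect* are
$$E(a,b):=e(b)-e(a)+\frac{\|x(b)-x(a)\|^2}{2(b-a+\gamma)},\qquad\mathcal D:=\sup_{a\le b}\frac{E(a,b)}{\tau\,\big((b-a+\gamma)/\gamma\big)^\alpha}.$$

Conditions (T1)–(T3) persist when $\tau$ is increased. They imply
$$\|x(b)-x(a)\|\le2\sqrt{\tau/\gamma}\,(b-a+\gamma),\qquad E(a,b)\le3\tau(b-a+\gamma)/\gamma.\tag{3.4}$$

To *rescale* a trajectory with origin $(x_0,s_0,c_0)$, time unit $\ell$ and value unit $h$, put
$$\hat x(s)=\frac{x(s_0+\ell s)-x_0}{\sqrt{h\ell}},\qquad\hat e(s)=\frac{e(s_0+\ell s)-c_0}h,\qquad\hat d(s)=\sqrt{\ell/h}\;d(s_0+\ell s).$$
This is a $(\tau/h,\gamma/\ell)$-trajectory of the model
$$\hat F_\sigma(x,s)=\big(F_\sigma(x_0+\sqrt{h\ell}\,x,\ s_0+\ell s)-c_0\big)/h.$$
The excess is divided by $h$, and the defect is unchanged.

A sequence of $(\tau_k,\gamma_k)$-trajectories on a common interval is *controlled* if $\gamma_k\to0$ and, for some constant $A$ and most $k$,
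$$\|x_k\|\le A,\qquad|e_k|\le A,\qquad\tau_k\le A\gamma_k^\alpha,\qquad E_k(a,b)\le A(b-a+\gamma_k)^\alpha.\tag{3.5}$$
The pointwise limits $x$ and $e$ then satisfy
$$e(b)-e(a)+\frac{\|x(b)-x(a)\|^2}{2(b-a)}\le A(b-a)^\alpha\qquad(a<b).\tag{3.6}$$
Thus $x$ is continuous and $e$ has left limits $e^-(s)$. The *limit curve* $z(s):=(x(s),s,e^-(s))$ is defined except at the left endpoint, and it is left-continuous. Below, strata are always those of Proposition 3.1.

**Lemma 3.2.** *Consider a controlled sequence and a time $\bar s$ such that $z(\bar s)$ is regular.*

*(i) For every $(v,0,\mu)\in\mathcal A(z(\bar s))$,*
$$\langle v,x(\bar s)-x(a)\rangle=-\mu(\bar s-a)+o(\bar s-a)\qquad\text{as }a\uparrow\bar s.$$
*In particular, $(0,0,1)\notin\mathcal A(z(\bar s))$.*

*(ii) Suppose that $a_i\uparrow\bar s$ and that all $z(a_i)$ lie in the stratum $\mathcal M$ of $z(\bar s)$. Then the quotients $(z(\bar s)-z(a_i))/(\bar s-a_i)$ are bounded. Each cluster point $(v,1,\mu)$ lies in $T_{z(\bar s)}\mathcal M$ and satisfies $\langle v',v\rangle=-\mu'$ for all $(v',0,\mu')\in\mathcal A(z(\bar s))$.*

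*Proof.* (i) Let $V_k$ be fields for $(v,0,\mu)$, and let $V_k'$ be fields for an admissible vector with time component $1$. Denote their time components by $\vartheta_k$ and $\vartheta_k'$. On a smaller neighborhood we have $\vartheta_k'\ge1/2$ and $|\vartheta_k(\xi)|\le C\|\xi-\bar\xi\|+o(1)$. Hence $V_k-(\vartheta_k/\vartheta_k')V_k'$ also satisfies Definition 3.1 for $(v,0,\mu)$. We may therefore regard $V_k$ as $\mathbb R^p$-valued. Put $X_k(s)=V_k(x_k(s),s)$ and
$$\omega=\omega(a):=(\bar s-a)^\alpha+\sup_{a\le s<\bar s}|e(s)-e^-(\bar s)|.$$
Then $\omega\to0$ as $a\uparrow\bar s$.

Fix $a<b<\bar s$ close to $\bar s$. The following estimates hold for most $k$, with constants independent of $a,b,k$. By (3.5), on $[a,b]$ we have $e_k(b)-C\omega\le e_k(s)\le e_k(a)+C\omega$, and so $\|(x_k(s),s,e_k(s))-z(\bar s)\|\le C\omega$. Then (T1) and (3.3) give
$$\Big|\int_a^b\langle X_k,d_k\rangle-\mu(b-a)\Big|\le C\omega(\bar s-a).\tag{3.7}$$

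We next replace $X_k(s)$ by $X_k(a)$ in this integral. For $J=[s,s']$, put
$$\Sigma(J)=\Big\langle X_k(s),\int_Jd_k\Big\rangle,\qquad\chi(J)=\|x_k(s')-x_k(s)\|^2+|J|^2+\tau_k(|J|+\gamma_k).$$
If $J_1,J_2$ are the halves of $J$, the Lipschitz bound on $V_k$ and (T2) give
$$|\Sigma(J_1)+\Sigma(J_2)-\Sigma(J)|\le C\big(\chi(J_1)+\chi(J_2)\big).$$
For an interval of length $l\in[\gamma_k,1]$, (3.5) gives $\chi(J)\le4l\,(e_k(s)-e_k(s'))+Cl^{1+\alpha}$. The first term telescopes over a partition of $[a,b]$ into intervals of length $l$, so
$$\sum_J\chi(J)\le C\big(l\omega+(b-a)l^\alpha\big).$$

Halve repeatedly until $l\in[\gamma_k,2\gamma_k)$. The errors form two geometric series with total at most $C\omega(\bar s-a)$. By (3.4) and (T1), the sum of $\Sigma(J)$ over the finest partition differs from $\int_a^b\langle X_k,d_k\rangle$ by at most
$$C\big(\sqrt{\tau_k\gamma_k}+\gamma_k\big)\sqrt{\tau_k/\gamma_k},$$
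which tends to $0$. Thus (3.7) also holds with $\Sigma([a,b])$ in place of the integral.

Take the limit in $k$, using (T2), and then let $b\uparrow\bar s$. With $X(a)=\lim X_k(a)$ we obtain
$$|\langle X(a),x(\bar s)-x(a)\rangle+\mu(\bar s-a)|\le C\omega(\bar s-a).$$
Finally, $\|X(a)-v\|\le C(\|x(\bar s)-x(a)\|+\bar s-a)$, and (3.6) gives $\|x(\bar s)-x(a)\|^2\le C\omega(\bar s-a)$. Replacing $X(a)$ by $v$ therefore costs $o(\bar s-a)$.

(ii) Suppose that the quotients are unbounded. Along a subsequence, the normalized secants converge to a unit vector $(v,0,\mu)\in T_{z(\bar s)}\mathcal M\subset\mathcal A(z(\bar s))$. Dividing the identity in (i) by $\|z(\bar s)-z(a_i)\|$ gives $\|v\|^2=0$. Then $(0,0,1)$ is admissible, contrary to (i). The remaining assertion follows by dividing the identity in (i) by $\bar s-a_i$. □

**Lemma 3.3.** *Consider a controlled sequence on $[0,1]$ for which $(0,1,0)$ is admissible everywhere. Then $e(1)+\|x(1)-x(0)\|^2\le e(0)$.*

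*Proof.* Put $\bar v=x(1)-x(0)$ and $\psi(s)=e(s)+2\langle\bar v,x(s)\rangle-\|\bar v\|^2s$. Suppose that the claim fails, that is, $\psi(1)>\psi(0)$. For $c\in(\psi(0),\psi(1))$, let $s_c=\inf\{s:\psi(s)\ge c\}$. By (3.6), the increase of $\psi$ over an interval is uniformly small when the interval is short. Hence $s_c>0$, and the left limit of $\psi$ at $s_c$ equals $c$. In particular, $c\mapsto s_c$ is strictly increasing, so it has a finite derivative almost everywhere.

Partition the values $c$ according to the stratum of $z(s_c)$. Only countably many values are isolated from the left in their own class. We can therefore choose a point of differentiability $c$ and values $c_i\uparrow c$ in the same class.

Let $(v,1,\mu)$ be a cluster point given by Lemma 3.2(ii) for $a_i=s_{c_i}$. Since $(0,1,0)$ is admissible, so is $(v,0,\mu)$, and hence $\mu=-\|v\|^2$. Along a subsequence,
$$\frac{c-c_i}{s_c-s_{c_i}}\to\mu+2\langle\bar v,v\rangle-\|\bar v\|^2=-\|v-\bar v\|^2\le0.$$
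This is impossible, because the reciprocals of these quotients are positive and bounded. □

The next result shows that the bound on the excess in (3.5) holds automatically in the two situations that we need. The proof rescales an interval on which this bound is worst.

**Proposition 3.2.** *A sequence of trajectories satisfies $\lim\mathcal D_k<\infty$ in each of the following cases.*

*(a) The models are autonomous.*

*(b) The trajectories are defined on a common interval $I$, $\|x_k\|\le1$, $|e_k|\le1$, $\tau_k=\gamma_k^\alpha\to0$, and every point with time coordinate in $I$ is regular.*

*In particular, all trajectories of autonomous models have defect at most a constant $C_0(p,|S|,D,\alpha)$.*

*Proof.* Suppose that $\mathcal D_k\to\infty$. Choose intervals $[a_k,b_k]$, of lengths $\ell_k$, such that
$$E_k(a_k,b_k)\ge\beta_k/2,\qquad\beta_k:=\mathcal D_k\tau_k\big((\ell_k+\gamma_k)/\gamma_k\big)^\alpha.$$
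By (3.4), $\ell_k/\gamma_k\to\infty$. Restrict to these intervals and rescale with origin $(x_k(a_k),a_k,e_k(a_k))$, time unit $\ell_k$ and value unit
$$h_k:=\beta_k+|e_k(b_k)-e_k(a_k)|.$$
For most $k$ we have $\hat\tau_k\le\hat\gamma_k^\alpha$ and, by the definition of the defect, $\hat E_k(a,b)\le(b-a+\hat\gamma_k)^\alpha$. Since $\hat x_k(0)=0$, $\hat e_k(0)=0$ and $|\hat e_k(1)|\le1$, this also bounds $\hat x_k$ and $\hat e_k$. The rescaled sequence is therefore controlled.

We claim that $(0,1,0)$ is admissible everywhere for the rescaled models. This is clear in case (a). In case (b),
$$\mathcal D_k(\ell_k+\gamma_k)^\alpha=\beta_k\le4+4/(\ell_k+\gamma_k).$$
It follows that $\ell_k\to0$, that $\ell_k/h_k\to0$, and that $h_k\ell_k$ is bounded. The changes of variables
$$\Theta_k(x,s)=\big(x_k(a_k)+\sqrt{h_k\ell_k}\,x,\ a_k+\ell_ks\big)$$
are thus uniformly Lipschitz. Given $\bar\xi$, the point $\xi_*=\lim\Theta_k(\bar\xi)$ has time coordinate in $I$. By regularity of $(\xi_*,0)$, there are uniformly Lipschitz fields $V_k=(X_k,\vartheta_k)$ near $\xi_*$ with $\vartheta_k(\xi_*)\to1$ and $|\langle\nabla F^k_\sigma,V_k\rangle|\le C(1+|F^k_\sigma|)$. The fields
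$$\hat V_k=\big(\sqrt{\ell_k/h_k}\,X_k,\ \vartheta_k\big)\circ\Theta_k$$
are uniformly Lipschitz near $\bar\xi$, and $\hat V_k(\bar\xi)\to(0,1)$. Moreover,
$$|\langle\nabla\hat F^k_\sigma,\hat V_k\rangle|=\frac{\ell_k}{h_k}\,|\langle\nabla F^k_\sigma,V_k\rangle|\circ\Theta_k\le C\Big(\frac{\ell_k}{h_k}+\ell_k|\hat F^k_\sigma|\Big).$$
This gives (3.3) with $\mu=0$ for every $\bar c$, and proves the claim.

Let $\beta=\lim\beta_k/h_k$. By construction, $\beta+|\hat e(1)|=1$ and $\hat e(1)+\frac12\|\hat x(1)\|^2\ge\beta/2$. Lemma 3.3 gives $\|\hat x(1)\|^2\le-\hat e(1)$. Hence $\beta\le\hat e(1)=-|\hat e(1)|$, a contradiction. □

**Lemma 3.4.** *For every integer $q\ge1$ there is $\theta_0>0$ with the following property. Consider a $(\gamma^\alpha,\gamma)$-trajectory on $[0,1]$ with $\gamma\le\theta_0$, $\|x\|\le1$ and $|e|\le1$. Then there are an interval $J\subset[0,1]$ of length $\theta\in[\theta_0,1/2]$ and polynomials $P_1,Q_1$ of degree at most $2q+1$ such that, on $J$,*
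$$\|x-P_1\|\le\theta^{q+1},\qquad|e+\langle P_1',x-P_1\rangle-Q_1|\le\theta^{2q+1}.\tag{3.8}$$

*Proof.* Otherwise, take a counterexample for each $\theta_0=1/k$ and apply Proposition 3.1. The time coordinate has finitely many critical values on the strata. Let $W\subset[0,1]$ be a non-degenerate compact interval that avoids them. All points with time coordinate in $W$ are regular, so the sequence is controlled on $W$ by Proposition 3.2(b).

Choose $s_1$ in the interior of $W$ such that the stratum $\mathcal M$ of $z(s_1)$ has the largest possible dimension. A neighborhood of $z(s_1)$ meets no other stratum of dimension at most $\dim\mathcal M$. By left-continuity, $z(s)\in\mathcal M$ on some interval $W'=(s_0,s_1)$.

By Lemma 3.2(i), $(0,0,1)$ is not tangent to $\mathcal M$ at $z(s_1)$. The projection $(x,s,c)\mapsto(x,s)$ therefore embeds a neighborhood $\mathcal M'$ of $z(s_1)$ in $\mathcal M$. After shrinking $W'$, the curve lies in $\mathcal M'$, and it is continuous because $x$ is. By (3.6),
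$$e^-(b)-A(b-s)^\alpha\le e(s)\le e^-(s)\qquad(b>s),$$
so $e=e^-$ on $W'$.

For $z\in\mathcal M'$ there is exactly one vector $\Xi(z)=(v,1,\mu)\in T_z\mathcal M$ with $\langle v',v\rangle=-\mu'$ for all $(v',0,\mu')\in T_z\mathcal M$. Indeed, this is a square linear system, and a solution $(v,0,\mu)$ of its homogeneous version has $v=0$ and then $\mu=0$. The field $\Xi$ is smooth. By Lemma 3.2(ii), the continuous curve $z$ has the continuous left derivative $\Xi(z(s))$ on $W'$. Hence $z'=\Xi(z)$, and $x$ and $e$ are of class $C^\infty$ on $W'$.

Let $P_1,Q_1$ be their Taylor polynomials of degree $2q+1$ at a point of $W'$. On an interval $J$ of length $\theta$ around this point, both left-hand sides of (3.8) are $O(\theta^{2q+2})$. Fix $\theta$ so small that both inequalities are strict.

By (3.5), the values of $x_k$ and $e_k$ on $J$ are determined, up to an arbitrarily small error, by their values on a sufficiently fine finite grid. For $e_k$ this uses the upper bound from the preceding grid point, the lower bound from the next one, and the continuity of $e$. Thus $(x_k,e_k)\to(x,e)$ uniformly on $J$. So (3.8) holds for most $k$, a contradiction. □

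We iterate this lemma in a frame that moves with the approximating polynomial. This is the reason for allowing models that depend on time.

**Proposition 3.3.** *There are constants $\kappa_0$ and $D_0$, depending only on $p,|S|,D,\alpha$, with the following property. Consider a $(\tau,\gamma)$-trajectory of an autonomous model on an interval $I$ with $\kappa:=|I|/\gamma\ge\kappa_0$. Then there are an interval $J\subset I$ and a polynomial $P$ of degree at most $D_0$ such that*
$$|J|\ge\kappa^{-\alpha}|I|\qquad\text{and}\qquad\|x-P\|\le\kappa^\alpha\sqrt{\tau|I|}\quad\text{on }J.$$

*Proof.* After rescaling, $\tau=\gamma=1$ and $|I|=\kappa$. Put $q=\lceil2/\alpha\rceil$ and $D_0=2q+1$. Call an interval $J\subset I$ *$\rho$-flat* if there are polynomials $P$ and $Q$, of degrees at most $2q+1$ and $4q+1$, such that on $J$
$$\|x-P\|\le\rho|J|,\qquad|\tilde e|\le\rho^2|J|,\qquad\text{where }\tilde e:=e+\langle P',x-P\rangle-Q.$$
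By (3.4) and (T3), the interval $I$ is $4$-flat with constant $P$ and $Q$.

Let $J$ be $\rho$-flat, with $\rho\le4$ and $|J|\ge1$. The oscillation of $P$ on $J$ is at most $C|J|$, so Markov's inequality gives $\|P'\|\le C$ and $\|P''\|\le C/|J|$. The oscillation of $Q$ is then at most $C|J|$, and $|Q'|\le C$. It follows that $(x-P,\tilde e,d+P')$ is a $(C_1,1)$-trajectory on $J$ of the model
$$\tilde F_\sigma(x,s)=F_\sigma(x+P(s))+\langle P'(s),x\rangle-Q(s),$$
where $C_1$ depends only on $q$. Indeed, the differences $F_\sigma-e$ in (T1) and the left-hand side of (T2) are unchanged, and the other conditions follow from the bounds on $P$ and $Q$. This model has degree at most $(4q+1)D$. Let $\theta_0$ be given by Lemma 3.4 for that degree.

Rescale with time unit $|J|$ and value unit $\rho^2|J|$. Lemma 3.4 applies if
$$\rho^2\ge C_1|J|^{\alpha-1}\qquad\text{and}\qquad|J|\ge1/\theta_0.\tag{3.9}$$
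It gives a subinterval of length $\theta|J|$ and polynomials $P_1,Q_1$, which we express in the original units. Replacing $(P,Q)$ by
$$\big(P+P_1,\ Q-\langle P',P_1\rangle+Q_1\big)$$
replaces $\tilde e$ by $\tilde e+\langle P_1',x-P-P_1\rangle-Q_1$. By (3.8), the subinterval is $\theta^q\rho$-flat.

Starting from $I$, repeat this step as long as $\rho\ge\rho_*:=\kappa^{\alpha-1/2}$. At every stage $\rho=4(|J|/\kappa)^q$. For large $\kappa$, the inequality $\rho\ge\rho_*$ therefore implies $|J|\ge\kappa^{1-\alpha/2}$, and then
$$C_1|J|^{\alpha-1}\le C_1\kappa^{-1+3\alpha/2}\le\rho_*^2.$$
So (3.9) holds at every step. The process ends with $\rho<\rho_*$ and $|J|\ge\theta_0\kappa^{1-\alpha/2}\ge\kappa^{1-\alpha}$. On this interval, $\|x-P\|\le\rho_*\kappa=\kappa^{1/2+\alpha}$. □

### 3.2 Convergence Analysis of SPLM

From now on, Assumption A holds with the nested step-sizes. Put
$$r=13pn^2,\qquad D=r-1,\qquad\alpha=\frac1{4n^2+2},\qquad\lambda=N^{-1/(3p)},\qquad\Lambda=\log T.$$
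These choices give
$$\lambda^{r-1}\le\gamma^{(0)}\le T^{-1/2},\qquad(NK^{2n})^\alpha=N^{1/2}.\tag{3.10}$$
Constants $C$, and the meaning of "large $N$", depend only on $n,p,|S|,G,R$.

Let $t_*$ be the first index with $w^{t_*}\notin B_R$, or $t_*=T$ if there is none. We work on the event
$$\Big\|\sum_{t=t'}^{t''-1}\gamma_t(u^t-d^t)\Big\|\le\Lambda\Big(\sum_{t=t'}^{t''-1}\gamma_t^2\Big)^{1/2}\qquad\text{for all }t'<t''\le t_*.\tag{3.11}$$
Apply Azuma's inequality to each coordinate of the stopped martingale. It shows that (3.11) fails with probability at most $2pT^2\exp(-\Lambda^2/(8pG^2))$, which is at most $1/T$ for large $N$. The rest of the analysis is deterministic.

Put $s_t=\sum_{i<t}\gamma_i$, and let $w(s)=w^t$ for $s\in[s_t,s_{t+1})$, with $w(s_T)=w^T$.

**Lemma 3.5.** *Let $N$ be large and assume (3.11). Suppose that $w^{t'},\dots,w^{t''}$, with $t'<t''\le t_*$, lie within distance $3\lambda$ of a point $o\in B_R$, and that the step-sizes between them are at most $\gamma$. Let $F_\sigma$ be the Taylor polynomial of $f_\sigma$ at $o$ of degree $r-1$. Then, for a suitable $d$, the triple $(w,g\circ w,d)$ is a $(C\Lambda^2\gamma,\gamma)$-trajectory of $F$ on $[s_{t'},s_{t''}]$.*

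*Proof.* By (3.10), the values and gradients of $F_\sigma$ and $f_\sigma$ differ by at most $C\gamma^{(0)}\le C\gamma$ at these iterates. Define $d$ on $[s_t,s_{t+1})$ by replacing $\nabla f_\sigma$ with $\nabla F_\sigma$ in the convex combination that gives $d^t$. Then (T1) follows from (A2), and (T3) follows from the Lipschitz continuity of $g$.

There are three contributions to the norm in (T2). The noise of the complete steps in $[a,b]$ contributes at most $\Lambda\sqrt{\gamma(b-a)}$. The partial steps at the two ends contribute at most $C\gamma$. Since $b-a\le T\gamma$, the Taylor error contributes at most $C\gamma^{(0)}(b-a)\le C\sqrt{\gamma(b-a)}$. □

This lemma applies only while the iterates stay in a small ball. We show next that they do so during an entire block of the second highest level.

**Proposition 3.4.** *Let $N$ be large and assume (3.11). Then $g(w^t)\le g(w^0)+1$ for all $t\le t_*$. If all iterates lie in $B_R$, the iterates of some block of level $3n-1$ lie within distance $2\lambda$ of one point of $B_R$.*

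*Proof.* Put $t_0=0$, and let $t_{i+1}\le t_*$ be the first index after $t_i$ with $\|w^{t_{i+1}}-w^{t_i}\|\ge\lambda$. This divides the run up to $t_*$ into *excursions*, of which the last may be incomplete. Each excursion stays within distance $2\lambda$ of its starting point.

Let $\gamma=K^{-n-1}$ be the largest step-size. By (3.2), the run has duration at most $NK^{n-1}=NK^{2n}\gamma$. Lemma 3.5, Proposition 3.2(a) and (3.10) show that, for times $a\le b$ in one excursion,
$$g(w(b))-g(w(a))+\frac{\|w(b)-w(a)\|^2}{2(b-a+\gamma)}\le C\Lambda^2N^{1/2}\gamma\le\eta:=N\gamma.\tag{3.12}$$
Let a complete excursion have duration $\Delta_i$, and put $h_i=g(w^{t_i})-g(w^{t_{i+1}})$. We have $\Delta_i\ge\lambda/G\ge\gamma$ and $\eta\Delta_i\le N^2K^{-2}\le\lambda^2/8$. Hence
$$h_i\ge\frac{\lambda^2}{8\Delta_i}\ge\eta.\tag{3.13}$$
The initial values of successive excursions thus decrease. Together with (3.12), this proves the first assertion.

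There are $N$ blocks of level $3n-1$. For the second assertion it suffices to show that there are fewer than $N$ complete excursions, since one of these blocks then lies inside a single excursion. Suppose that this fails along a sequence of runs with $N\to\infty$, possibly for different objectives. We suppress the index $k$ of the run.

*Selecting comparable excursions.* Cover $B_R$ by $C\lambda^{-p}=CN^{1/3}$ balls of radius $\lambda$ with centers in $B_R$. The pairs $(h_i,\Delta_i)$ fall into $O(\log^2N)$ dyadic classes. Therefore at least $N^{1/2}$ excursions start in the same ball, with center $o$, and satisfy $h\le h_i<2h$ and $\Delta\le\Delta_i<2\Delta$ for common values $h$ and $\Delta$.

Their initial values form an $h$-separated set $\mathcal C\subset[-G,G]$. Thus $h\to0$, while $h\ge\eta/2\ge N^{-2n^2}$. With $\beta=1/(8n^2)$ we obtain $|\mathcal C|\ge h^{-2\beta}$.

*Selecting a scale.* Among the intervals $U=[c_0,c_0+H]$ with $H\ge h$, choose one that maximizes $|\mathcal C\cap U|/H^\beta$. The maximum is at least $h^{-2\beta}/(2G)^\beta$, and $|\mathcal C\cap U|\le2H/h$. Hence $H/h\to\infty$.

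By maximality, an interval of length $\theta H\ge h$ contains at most a fraction $\theta^\beta$ of the points of $\mathcal C\cap U$. A fixed number of such intervals cannot cover these points when $\theta$ is small. Therefore the set
$$\mathcal C_\infty:=\lim\,(\mathcal C\cap U-c_0)/H$$
is infinite.

*The contradiction.* Let $c\in\mathcal C_\infty$. In each run choose one of the selected excursions, so that the normalized initial values tend to $c$. Keep its first $\Delta$ units of time, apply Lemma 3.5 at $o$, and rescale with origin $(o,s_{t_i},c_0)$, time unit $\Delta$ and value unit $H$. The resulting models are autonomous and do not depend on $c$. By (3.12) and (3.13),
$$\|\hat x\|\le\frac{3\lambda}{\sqrt{H\Delta}}\le C\sqrt{h/H}\to0,\qquad|\hat e-\hat e(0)|\le Ch/H\to0.$$
Moreover, $\hat\gamma\to0$, $\hat\tau\hat\gamma^{-\alpha}\le\eta/H\le2$, and the defect is at most $C_0$. The sequence is thus controlled, with limit curve $z(s)=(0,s,c)$.

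By Lemma 3.2(i), the vector $(0,0,1)$ is not admissible at $(0,1,c)$ for any $c\in\mathcal C_\infty$. On the other hand, the semialgebraic strata divide the line $\{(0,1,c):c\in\mathbb R\}$ into finitely many points and intervals. For all but finitely many $c$, the vector $(0,0,1)$ is therefore tangent to the stratum, and so it is admissible. This contradicts the infinitude of $\mathcal C_\infty$. □

We can now prove the main result.

**Theorem 3.1.** *Let $n\ge4$ and $r=13pn^2$. There is $N_0=N_0(n,p,|S|,G,R)$ with the following property. Let $N\ge N_0$, and let Assumption A hold with the nested step-sizes. Put $\varepsilon=K^{3-n}$, so that*
$$T\le\varepsilon^{-2-10/(n-3)}.$$
*Then, with probability at least $1-1/T$, the following statements hold.*

*(i) If $\{w:g(w)\le g(w^0)+1\}\subset B_R$, all iterates lie in $B_R$.*

*(ii) If all iterates lie in $B_R$, the output $\bar w$ is $\varepsilon$-critical.*

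*(iii) If all iterates lie in $B_R$ and each $d^t$ is a Clarke subgradient of $g$ at $w^t$, then $\bar w$ is $(\varepsilon^2,\varepsilon)$-Goldstein stationary.*

*Proof.* The bound on $T$ is (3.1). Assume (3.11). Item (i) follows from Proposition 3.4. Suppose that all iterates lie in $B_R$, and let $\mathcal B_{3n-1}$ be the block given by that proposition. We identify blocks with their time intervals.

We construct nested blocks $\mathcal B_j$ of levels $j=3n-1,\dots,0$. Given $\mathcal B_j$ with $j\ge1$, apply Lemma 3.5 and Proposition 3.3 with $\gamma=\gamma^{(j)}=L_jK^{-2n}$. Here $K^{2n}\le\kappa\le NK^{2n}$, so $\kappa^\alpha\le N^{1/2}$. For large $N$ we obtain an interval $I_j\subset\mathcal B_j$ and a polynomial $P_j$ with
$$|I_j|\ge N^{-1/2}\ell_j\ge3L_j,\qquad\|w-P_j\|\le C\Lambda NL_jK^{-n}\le L_jK^{1-n}\quad\text{on }I_j.\tag{3.14}$$
The blocks of level $j-1$ inside $\mathcal B_j$ have duration at most $L_j$ and are separated by gaps of duration $L_j$. Hence $I_j$ contains one of them, which we take as $\mathcal B_{j-1}$.

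On $I_{3n-1}$ the oscillation of $w$ is at most $4\lambda$, and $L_{3n-1}=K^{n-2}$. Markov's inequality gives
$$\|P_{3n-1}'\|\le CK^{2-n}\quad\text{on }I_{3n-1}.$$
For $j\ge2$, we have $\|P_j-P_{j-1}\|\le2L_jK^{1-n}$ on $I_{j-1}\subset I_j$, and $|I_{j-1}|\ge L_j/K$. Therefore
$$\|P_j'-P_{j-1}'\|\le CK^{2-n}\quad\text{on }I_{j-1}.$$
Summing over the levels gives $\|P_1'\|\le CK^{2-n}$ on $I_1$. By (3.14), the distance between the first and last iterates of $\mathcal B_0$ is at most
$$CK^{2-n}\ell_0+2L_1K^{1-n}\le CK^{2-n}\ell_0.$$

The block selected by the algorithm satisfies the same bound. Its step-size is constant, so the average of $u^t$ over this block has norm at most $CK^{2-n}$. By (3.11), the average $\bar d$ of $d^t$ over the block satisfies
$$\|\bar d\|\le CK^{2-n}+\Lambda K^{-n}\le\varepsilon/2.$$
All iterates of the block lie within distance $G\ell_0\le K^{-2n}\le\varepsilon^2$ of $\bar w$. This proves (iii).

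Every piece that occurs in one of these vectors $d^t$ satisfies
$$|f_\sigma(\bar w)-g(\bar w)|\le2G^2\gamma^{(0)}+2GK^{-2n}\le\varepsilon^2.$$
Replacing its gradient at $w^t$ by its gradient at $\bar w$ changes $\bar d$ by at most $GK^{-2n}\le\varepsilon/2$. This proves (ii). □

For the model of [21], which includes softplus networks with the hinge loss, we obtain the following. Weight decay makes the level sets of such a loss bounded.

**Corollary 3.1.** *Suppose that the functions $g_{i,y}$ in (1.1) are of class $C^\infty$ and that $g$ has bounded level sets. Fix $w^0$ and $\delta>0$. For every sufficiently small $\varepsilon$, SPLM with nested restarts, with parameters that depend only on $\delta$ and $\varepsilon$, performs at most $\varepsilon^{-2-\delta}$ iterations. With probability at least $1-\varepsilon^2$, its output lies within distance $\varepsilon$ of a point $\hat w$ with $\operatorname{dist}(0,\partial g(\hat w))\le\varepsilon$.*

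*Proof.* Choose $n>4$ with $12/(n-4)<\delta$, and the least $N$ with $K^{4-n}\le\varepsilon$. For small $\varepsilon$, (3.1) gives $\varepsilon^{-2}\le T\le\varepsilon^{-2-\delta}$. Choose $R$ as in Theorem 3.1(i), and then $G$. Theorem 3.1 and Lemma 2.1 give the result, since $6GK^{3-n}\le\varepsilon$ for large $N$. □

By Remark 2.1 and Theorem 3.1(iii), the same number of iterations suffices for SGD with back-propagation on a ReLU network to return an $(\varepsilon^2,\varepsilon)$-Goldstein stationary point. Here we assume bounded level sets and an initial point with a compactly supported density.

## 4 Lower Bounds

We first show that non-increasing step-sizes cannot attain the rate of Theorem 3.1. Large steps keep a noisy coordinate away from its minimizer, and small steps leave too little time to traverse a gentle slope. Noise orthogonal to the current iterate is also used in [16].

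**Proposition 4.1.** *Let $1\ge\gamma_0\ge\dots\ge\gamma_{T-1}>0$ be deterministic step-sizes. There is an instance of Assumption A with $p=3$, $|S|=1$, $R=4$, $G=33$ and arbitrary $r$, whose iterates stay in $B_R$ and surely satisfy*
$$\min_{t\le T}\|\nabla g(w^t)\|\ge\tfrac12T^{-1/3}.$$
*There is also an instance of (1.1) with $p=m=2$, $|Y|=1$ and derivatives bounded on $B_8$ by an absolute constant, on which SPLM satisfies $\min_{t\le T}\mathbb E\|\nabla g(w^t)\|^2\ge\frac14T^{-2/3}$.*

*Proof.* Put $\varepsilon=T^{-1/3}$ and
$$g(x,v)=\varepsilon\cos x+\tfrac12\|v\|^2,\qquad(x,v)\in\mathbb R\times\mathbb R^2.$$
Let $u^t$ be the gradient plus, with a fair random sign, a unit vector in the $v$-plane orthogonal to $v^t$. Take $\|v^0\|=1$. Then
$$\|v^{t+1}\|^2=(1-\gamma_t)^2\|v^t\|^2+\gamma_t^2.\tag{4.1}$$
Since the step-sizes do not increase, induction gives $\gamma_t/2\le\|v^{t+1}\|^2\le1$. Let $t_1$ be the number of step-sizes larger than $\varepsilon^2$. For $t\le t_1$ we have $\|v^t\|\ge\varepsilon/2$.

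Each map $x\mapsto x+\gamma_t\varepsilon\sin x$ is a homeomorphism of $[0,\pi]$. We can thus choose $x^0\in[0,\pi]$ with $x^{t_1}=\pi/2$. For $t\ge t_1$ we have $|x^t-\pi/2|\le T\varepsilon^3=1$, so $\varepsilon\sin x^t\ge\varepsilon/2$. This proves the first assertion.

For the second, take $v\in\mathbb R$ and $g_{1,2}(x,v)=\varepsilon\cos x+\frac12(v\mp1)^2$. Then (4.1) holds for $\mathbb E|v^t|^2$, and the argument is unchanged. □

The first family of instances satisfies the hypotheses of Theorem 3.1(ii) with constants independent of $T$. On this family, nested restarts therefore improve the worst-case gradient norm from at least $T^{-1/3}/2$ to at most $T^{-1/2+\delta}$, for any $\delta>0$ and large $T$.

The exponent $1/2$ is optimal under Assumption A, by the classical two-point argument. Let $g(w)=\frac12(w-\mu)^2$ and $u^t=w^t-\beta_t$, where the $\beta_t$ are independent signs with mean $\mu=\pm1/(4\sqrt T)$. The two laws of $T$ samples have Kullback–Leibler divergence at most $3/16$, and hence total variation distance less than $1/3$. For any output computed from these samples, one of the two values of $\mu$ therefore gives $|g'(\bar w)|\ge1/(4\sqrt T)$ with probability at least $1/3$. This bound concerns access through sampled gradients. It does not apply to methods that evaluate all terms of a finite sum.

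**Remark 4.1.** The constant step-size statement in [21, Theorem 3.1] does not hold as written. Take
$$g_{1,2}(w)=\max\{0,\ 2+\tfrac12(w\mp1)^2\},\qquad w^0=1,$$
and a constant step-size $\gamma\in(0,1)$. The iterates stay in $[-1,1]$ and satisfy $w^{t+1}=(1-\gamma)w^t\pm\gamma$. The mean direction is $g'(w^t)=w^t$, and $\mathbb E|w^t|\ge\gamma$ for all $t$. The error occurs in [21, (3.15)], where a maximum of negated terms is replaced by the negative of their maximum. No result of [21] is used above.
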